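# The price of oversmoothing in Tikhonov regularization and truncated GSVD for severely ill-posed convolution equations with monotone symbol

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case $L^2$ error of Tikhonov regularization and truncated GSVD, with the $d$th derivative as regularization operator, for convolution equations on an interval. The symbol is assumed to be even, nonnegative and nonincreasing in $|\xi|$, and to be eventually nonincreasing after multiplication by any power of $\xi$. For exact data and solutions in the unit ball of $H^s$, where $0\le s\le d$ and $s\ne d-\frac12$, the error has the exact order $k^{-s}+K^{-s}(K/k)^{d-1/2}$. Here $k$ is the number of resolved eigenfunctions and $K$ is the sum of their squared end-point values. If the symbol decays at least exponentially, the methods converge for all solutions in $H^s$ if and only if $s\ge(2d-1)/4$. For symbols like $\exp(-|\xi|^\beta)$, $0<\beta<1$, the threshold is $\beta(d-\frac12)/(1+\beta)$. Below these thresholds a solution $(1-t)^\alpha$ defeats every choice of the regularization parameter.

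*AMS subject classification:* 65J20, 65R30, 45E10.

*Keywords:* Severely ill-posed problems, general-form regularization, truncated GSVD, oversmoothing, convergence rates.

## 1. Introduction.

We study first-kind equations $Ax=b$ on $I=(-1,1)$ and their regularization in general form,

$$\min\{\|Ax-b\|^2+\lambda^2\|Lx\|^2\},\qquad Lx=x^{(d)},\quad d\ge1, \tag{1.1}$$

with no boundary conditions imposed. Hansen [6] analyzed the matrix version of (1.1) through the generalized SVD (GSVD), and he introduced the truncated GSVD (TGSVD) as an alternative. His conclusion that both methods give smooth and similar solutions is drawn for a well-conditioned $L$. Difference matrices lose this property under mesh refinement, and the exact solution need not have $d$ derivatives at all. Since its smoothness is rarely known, one wants to know what is lost when $d$ is too large.

Natterer [11] showed that for finitely smoothing operators nothing is lost. This principle has been extended to general smoothing conditions [9], to nonlinear problems [7, 8] and to Banach spaces [2]. These oversmoothing results rest on two-sided conditions that link $A$ to the scale of spaces generated by the penalty. We shall determine the loss for a class of severely ill-posed equations without assuming such a link.

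We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product in real $L^2(I)$ and in the data space. The norm of $H^s=H^s(I)$ is $\|\cdot\|_s$. Further, $\hat x(\xi)=\int_Ix(t)e^{-\mathrm i\xi t}dt$ and $[f]=f(1)-f(-1)$. The constants in $\lesssim$ and $\asymp$ may depend on the operators and on fixed exponents, but not on $\lambda$ or on running indices.

Let $\kappa$ be a kernel whose Fourier transform is the *symbol* $w$, and let $(Wx)(t)=\int_I\kappa(t-t')x(t')\,dt'$ for $t\in I$. Our assumptions are:

$$w\ge0\text{ is even, bounded, positive near }0\text{ and nonincreasing on }[0,\infty); \tag{1.2a}$$
$$\text{for every }M,\ \ \xi^Mw(\xi)\text{ is nonincreasing for large }\xi; \tag{1.2b}$$
$$A\text{ maps }L^2(I)\text{ into a Hilbert space, and }\|Ax\|\asymp\|W^\nu x\|\text{ for some }\nu>0. \tag{1.2c}$$

The choice $A=W$ is the usual Fredholm equation. A convolution observed on the whole line is covered by $\nu=\frac12$ with the squared symbol.

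We say that $w$ is of *type* 1 if $e^{c\xi}w(\xi)$ is nonincreasing for large $\xi$, for some $c>0$. Examples are the Gaussian, the Poisson kernel, the gravity kernel $(h^2+t^2)^{-3/2}$ and the kernel $\sin(ct)/t$. We say that $w$ is of *type* $\beta\in(0,1)$ if it is positive and absolutely continuous, and $-\xi w'/w$ is locally bounded and $\asymp\xi^\beta$ for large $\xi$.

Let $\mu_1\ge\mu_2\ge\dots>0$ be the eigenvalues of $W$. The orthonormal eigenfunctions $\varphi_j$ are smooth, and we take each to be even or odd. Put

$$\psi_j=\mu_j^\nu,\qquad k_\lambda=\max\{j:\psi_j\ge\lambda j^d\},\qquad K(k)=\sum_{j\le k}\varphi_j(1)^2. \tag{1.3}$$

Let $R_\lambda x$ be the Tikhonov or TGSVD solution for the exact data $Ax$. Our main result, Theorem 6.2, is that under (1.2a-c), for small $\lambda$,

$$\sup_{\|x\|_s\le1}\|x-R_\lambda x\|\asymp k^{-s}+K^{-s}(K/k)^{d-1/2},\qquad k=k_\lambda,\quad K=K(k_\lambda), \tag{1.4}$$

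for $0\le s\le d$, $s\ne d-\frac12$. At $s=d-\frac12$ our two bounds differ by a factor $\log(K/k)$.

For symbols of type $\beta\in(0,1]$ we prove that $K\asymp k^{1+\beta}$. Oversmoothing by less than half a derivative is then free, and oversmoothing by more lowers the rate. Convergence itself is lost when $s<\beta(d-\frac12)/(1+\beta)$. For example, for Gaussian blur with $d=3$ and $x=\sqrt{1-t}$, the norm of $R_\lambda x$ tends to infinity as $\lambda\to0$.

The closest earlier estimates known to us belong to approximation theory. Legendre truncation loses accuracy in Sobolev norms, with a similar half-integer exponent [1]. Kernel interpolation of rough functions satisfies bounds that contain a power of the mesh ratio [10], and $K/k$ plays the part of that ratio here.

Section 2 defines the methods. Sections 3 and 4 describe the eigenfunctions near the end points, and Section 5 treats the natural boundary conditions of (1.1). We prove (1.4) in Section 6 and consider noisy data in Section 7.

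## 2. The GSVD of $(A,L)$

The null space $N(L)$ consists of the polynomials of degree less than $d$. As in the transformation to standard form [4, 6], we restrict $A$ to $\{y\in H^d:Ay\perp A\,N(L)\}$, normed by $\|Ly\|$. This restriction is compact and injective. Its SVD gives a basis $x_i$, orthonormal vectors $u_i$ and generalized singular values $\gamma_i>0$ with

$$\langle Lx_i,Lx_j\rangle=\delta_{ij},\qquad Ax_i=\gamma_iu_i,\qquad A^*u_i=\gamma_iL^*Lx_i.$$

Here $L^*Lg=(-1)^dg^{(2d)}$ on the domain

$$\mathcal D=\{g\in H^{2d}:\ g^{(l)}(\pm1)=0\ \text{ for } d\le l<2d\}.$$

Let $x_0(b)$ be the least squares solution in $N(L)$, and define

$$A_\lambda^Ib=x_0(b)+\sum_if_i\gamma_i^{-1}\langle b,u_i\rangle x_i,\qquad R_\lambda=A_\lambda^IA.$$

We allow all filter factors $f_i=f_i(\lambda)\in[0,1]$ with

$$f_i\le\frac{2\gamma_i^2}{\gamma_i^2+\lambda^2},\qquad 1-f_i\le\frac{2\lambda^2}{\gamma_i^2+\lambda^2}. \tag{2.1}$$

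The solution of (1.1) has $f_i=\gamma_i^2/(\gamma_i^2+\lambda^2)$, and we denote the corresponding $R_\lambda$ by $R_\lambda^{\rm Tik}$. Every TGSVD solution satisfies (2.1) with $\lambda$ equal to the smallest retained $\gamma_i$.

**LEMMA 2.1:** *Put $|||y|||^2=\|Ay\|^2+\lambda^2\|Ly\|^2$.*

(a) $|||A_\lambda^Ib|||\le\sqrt2\,\|b\|$.

(b) *If $z\in L^2$ and $|\langle z,y\rangle|\le c\,|||y|||$ on $H^d$, then $(I-R_\lambda^*)z=z-A^*\eta=L^*Lg$, where $\|\eta\|\le\sqrt2c$, $g\in\mathcal D$ and $|||g|||\le2c\lambda^2$.*

(c) *For $x\in L^2$ we have $R_\lambda x\in\mathcal D$ and $\lambda^2L^*LR_\lambda x=A^*\eta$, where $\|\eta\|\le2\|A(x-R_\lambda^{\rm Tik}x)\|$.*

PROOF: In the norm $|||\cdot|||$ the $x_i$ are orthogonal to each other and to $N(L)$, and $|||x_i|||^2=\gamma_i^2+\lambda^2$. Together with (2.1) this gives (a).

For (b) take $\eta=(A_\lambda^I)^*z$ and $g=\sum(1-f_i)\langle z,x_i\rangle x_i$. Then $\langle x-R_\lambda x,z\rangle=\langle Lx,Lg\rangle$ for all $x\in H^d$. The bounds follow from (a), (2.1) and Bessel's inequality.

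For (c) take $\eta=\sum\lambda^2f_i\gamma_i^{-2}\langle Ax,u_i\rangle u_i$. Its coefficients are at most twice those of $A(x-R_\lambda^{\rm Tik}x)$ in modulus. ■

## 3. The eigenfunctions at the end points

We begin with the approximation properties of the $\varphi_j$. Recall that $\langle Wx,x\rangle=\frac1{2\pi}\int w|\hat x|^2$.

**LEMMA 3.1:** *We have $\mu_n\ge w(\pi n)/2$ and $\sum_{j>n}\mu_j\lesssim n\mu_n$. For every $s\ge0$,*

$$\sum_jj^{2s}\langle y,\varphi_j\rangle^2\lesssim\|y\|_s^2. \tag{3.1}$$

PROOF: On the span of the first $n$ Dirichlet sine functions, $\|x'\|\le\pi n\|x\|/2$. At least three quarters of the energy of $\hat x$ therefore lies in $|\xi|\le\pi n$. The min-max principle gives the first claim.

Let $\Pi_n$ be the orthogonal projection onto the polynomials of degree less than $n$, and put $c_n=\sup_{0<\xi\le\varepsilon n}w(\xi)(\xi/n)^{2n+1}$. For a suitable fixed $\varepsilon\in(0,1)$ we claim that

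$$\|\Pi_nx\|\le C^n(\langle Wx,x\rangle/c_n)^{1/2}+2^{-n}\|x\|, \tag{3.2}$$
$$\mu_{N+1}\le C^n4^{-N}c_n+w(N/6)\qquad(N\ge6n). \tag{3.3}$$

Choose $\Omega\le\varepsilon n$ at which half of the supremum is reached. On $[-\Omega,\Omega]$ the function $\hat x$ differs from its Taylor polynomial of degree $2n-1$ by at most $\sqrt2\|x\|\Omega^{2n}/(2n)!$. The coefficients of a polynomial of this degree are at most $C^n$ times its norm in $L^2(I)$. Hence, for $r<n$,

$$\Big|\int_It^rx\,dt\Big|\le C^n(n/\Omega)^n\Big\{\Big(\frac{\langle Wx,x\rangle}{\Omega\,w(\Omega)}\Big)^{1/2}+(\Omega/n)^{2n}\|x\|\Big\}.$$

These moments bound $\|\Pi_nx\|$ up to another factor $C^n$. Since $C$ is absolute, (3.2) follows for small $\varepsilon$.

If $\Pi_Nx=0$, then $|\hat x(\xi)|\le\sqrt2\|x\|(e|\xi|/N)^N$. On $0<\xi\le N/6$ we have $w(\xi)\le c_n\varepsilon^{-2n-1}(N/(6\xi))^{2N}$. We use these bounds for $|\xi|\le N/6$ and Plancherel's theorem elsewhere. The min-max principle then gives (3.3).

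Applied to polynomials, (3.2) shows that $\mu_n\ge C^{-n}c_n$. Fix a large integer $M$ and sum (3.3) over $N\ge Mn$. By (1.2b) the sum is $\lesssim\mu_n+n\,w(\pi n)$ for large $n$. This proves the second claim.

Finally, let $N=Mn$ and $x\perp\varphi_1,\dots,\varphi_N$. We show that $|\langle x,y\rangle|\lesssim N^{-s}\|x\|\|y\|_s$. If the first term in (3.3) is the larger one, then $\|\Pi_nx\|\lesssim2^{-n}\|x\|$ by (3.2), and Jackson's theorem for polynomials applies. Otherwise $\langle Wx,x\rangle\le2w(N/6)\|x\|^2$. By (1.2a-b),

$$(1+\xi^2)^{-s}\lesssim N^{-2s}\big(1+w(\xi)/w(N/6)\big),$$

so $\|x\|_{H^{-s}(\mathbb R)}\lesssim N^{-s}\|x\|$, which gives the same bound. Thus the expansion of $y$ has tails $\lesssim N^{-s}\|y\|_s$ for every $s$. Real interpolation yields (3.1). ■

Put $a_j=\varphi_j(1)^2$ and $D_{ji}=\langle\varphi_i',\varphi_j\rangle$. The functions $U_j=(w/(2\pi\mu_j))^{1/2}\hat\varphi_j$ are orthonormal in $L^2(\mathbb R)$. Identities like (a) and (b) below are familiar for prolate functions [13]. The resolvent formula used for (d) is classical, cf. [5].

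**LEMMA 3.2:**

(a) $(\mu_j-\mu_i)D_{ji}=\mu_j[\varphi_i\varphi_j]$, *and* $D_{ji}=(\mu_j/\mu_i)^{1/2}\int\mathrm i\xi\,U_i\overline{U_j}\,d\xi$.

(b) $4\pi\mu_ja_j=-\int|\hat\varphi_j|^2\,\xi\,dw(\xi)$.

(c) *Uniformly for unit vectors $U\in\operatorname{span}\{U_1,\dots,U_k\}$, we have $\int_{|\xi|>2\pi k}\xi^2|U|^2=o(k^2)$. In particular $\|\xi U\|\lesssim k$.*

(d) $\sum_ja_j\min\{\mu_j/\mu_k,\mu_k/\mu_j\}\lesssim k$. *In particular $a_k\lesssim k$.*

(e) *Let $\Sigma_e$ and $\Sigma_o$ be the sums of $a_j$ over those $l<j\le k$ for which $\varphi_j$ is even and odd, respectively. Then $|\Sigma_e^{1/2}-\Sigma_o^{1/2}|\lesssim k^{1/2}$.*

PROOF: Integration by parts gives $\mu_i\varphi_i'=W\varphi_i'-\kappa(\cdot-1)\varphi_i(1)+\kappa(\cdot+1)\varphi_i(-1)$. Pairing with $\varphi_j$ proves the first formula in (a). The second is Plancherel's theorem.

For (b), note that $\xi\hat\varphi_j'(\xi)$ equals $[t\varphi_je^{-\mathrm i\xi t}]$ minus the transform of $(t\varphi_j)'$. Hence $\frac1{2\pi}\int w\,\xi\hat\varphi_j'\overline{\hat\varphi_j}=\mu_j(a_j-\frac12)$. Insert this into $-\int\xi|\hat\varphi_j|^2dw=\int w\,(\xi|\hat\varphi_j|^2)'$.

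In (c) we have $U=(w/2\pi)^{1/2}\hat x$ with $\|x\|^2\le1/\mu_k$. For large $k$ the integral is at most $(2\pi k)^2w(2\pi k)/\mu_k$. This is $o(k^2)$ by Lemma 3.1 and (1.2b).

For (d), the operator $W(W+\mu_k)^{-1}$ has a smooth kernel $F$ and eigenvalues $p_j=\mu_j/(\mu_j+\mu_k)$. Put $r=F(\cdot,1)$. By (a), $p_iD_{ji}+p_jD_{ij}=p_ip_j[\varphi_i\varphi_j]$, which means that

$$(\partial_t+\partial_{t'})F(t,t')=r(t)r(t')-r(-t)r(-t').$$

Set $t'=t$, multiply by $t$ and integrate. With Mercer's theorem we obtain

$$\sum_jp_j=2\sum_ja_jp_j(1-p_j)+2\int_I(1-t)\,r(t)^2dt.$$

Both terms on the right are nonnegative, and the left side is $\lesssim k$ by Lemma 3.1. This proves (d).

Put $r_k=\sum_{j\le k}\varphi_j(1)\varphi_j$. By (d), $\|r-r_k\|^2\lesssim k$, so $\int(1-t)r_k^2\lesssim k$. The same bound then holds for $h=r_k-r_l$. If $h_e$ and $h_o$ are the even and odd parts of $h$, then $\int(1-t)h^2\ge(\|h_e\|-\|h_o\|)^2$. This gives (e). ■

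**THEOREM 3.3:** *Under (1.2a-b), $a_k+a_{k+1}+a_{k+2}\to\infty$, and hence $K(k)/k\to\infty$. If $w$ is of type $\beta\in(0,1]$, then $a_k+a_{k+1}+a_{k+2}\asymp k^\beta$ and $K(k)\asymp k^{1+\beta}$ for large $k$.*

PROOF: Let $i\in\{k,k+1,k+2\}$ and $z_i=\varphi_i'-\sum_{l\le k}[\varphi_i\varphi_l]\varphi_l$. We estimate $\langle z_i,\varphi_l\rangle$ by the second formula of Lemma 3.2(a) and Bessel's inequality when $\mu_l/\mu_i\in[\frac12,2]$. For the other $l$ we use the first formula. With Lemma 3.2(d) this gives

$$\|z_i\|^2\lesssim ka_i+\|\xi U_i\|^2.$$

Suppose that $-\xi\,dw\ge M(\xi/(2\pi i))^2w\,d\xi$ for $\xi_0\le\xi\le2\pi i$, with $\xi_0$ independent of $k$. By (1.2b) this holds for any fixed $M$. For type $\beta$ it holds with $M\asymp k^\beta$. Lemma 3.2(b-c) now gives

$$\|z_i\|^2\lesssim(k+k^2/M)\,a_i+o(k^2).$$

For large $k$ this excludes $a_i=0$, since then $z_i=\varphi_i'$ would violate (3.1).

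Two of the three eigenfunctions, say $\varphi_i$ and $\varphi_j$, have the same parity. The function $y=\varphi_i/\varphi_i(1)-\varphi_j/\varphi_j(1)$ then has derivative $z_i/\varphi_i(1)-z_j/\varphi_j(1)$. By (3.1),

$$k^2(a_i^{-1}+a_j^{-1})\lesssim k+k^2/M+o(k^2)(a_i^{-1}+a_j^{-1}).$$

Hence $a_i\gtrsim\min\{k,M\}$ for large $k$, with a constant independent of $M$. This proves the lower bounds.

For type 1 the upper bound is Lemma 3.2(d). For $\beta<1$, Lemma 3.2(b-c) gives $a_j\lesssim\int(1+|\xi|^\beta)|U_j|^2\lesssim j^\beta$. ■

## 4. Differentiation and integration in the eigenbasis

We group the eigenfunctions into blocks. Fix a large constant $C_0$ and put $k_0=0$. Let $k_n$ be the least integer above $k_{n-1}$ with

$$\sum_{k_{n-1}<j\le k_n}a_j\ge C_0k_n.$$

The indices in this sum form block $n$. Let $E_n$ be the orthogonal projection onto the span of their eigenfunctions, and put

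$$S_n=E_1+\dots+E_n,\quad K_n=K(k_n),\quad e_{n,r}^\pm=\sum_{j\in\text{block }n}\varphi_j^{(r)}(\pm1)\varphi_j,\quad e_n^\pm=e_{n,0}^\pm.$$

By Theorem 3.3 and Lemma 3.2(d),

$$K_n-K_{n-1}\asymp k_n,\qquad k_{n+1}/k_n\to1,\qquad K_{n+1}/K_n\to1,\qquad K_n/k_n\to\infty. \tag{4.1}$$

Thus fixed powers of $k_m/k_n$ and $K_m/K_n$ are $O(e^{\varepsilon|m-n|})$ for every $\varepsilon>0$. We use this without comment. The letter $\rho$ denotes a constant larger than 1, which may decrease from line to line.

The Gram matrix of $e_n^+$ and $e_n^-$ has eigenvalues $2\Sigma_e$ and $2\Sigma_o$, with the sums taken over block $n$. If $C_0$ is large, Lemma 3.2(e) therefore gives

$$\|c_+e_n^++c_-e_n^-\|^2\asymp k_n(c_+^2+c_-^2),\qquad\Big|\sum_{m\le n}\langle e_m^+,e_m^-\rangle\Big|\lesssim(k_nK_n)^{1/2}. \tag{4.2}$$

In particular, any end-point values $T\in\mathbb R^2$ are taken by an element of block $n$ of norm $\lesssim k_n^{-1/2}|T|$.

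By Lemma 3.2(d), the eigenvalues drop by a factor of 2 within a bounded number of blocks. Hence

$$\mu_j/\mu_i\lesssim\rho^{n-m}\qquad\text{for }i\text{ in block }n\text{ and }j\text{ in block }m>n. \tag{4.3}$$

Let $(Jy)(t)=\int_{-1}^ty$ and $T_m^\pm(y)=(y-S_my)(\pm1)$. The next lemma says that integration is essentially banded, and that differentiation is banded apart from explicit boundary terms.

**LEMMA 4.1:** *If the coefficients of $y$ decay faster than every power, then*

$$E_my'=T_m^+(y)\,e_m^+-T_m^-(y)\,e_m^-+E_mBy,\qquad\|E_mBE_n\|\lesssim k_m\rho^{-|m-n|}. \tag{4.4}$$

*Moreover, $\|E_mJE_n\|\lesssim k_m^{-1}\rho^{-|m-n|}$, and $\|E_mq\|\lesssim\rho^{-m}$ for each fixed polynomial $q$.*

PROOF: For $j$ in block $m$ and $i$ in block $n$, define $B_{ji}=D_{ji}-[\varphi_i\varphi_j]$ if $m<n$, and $B_{ji}=D_{ji}$ otherwise. If $|m-n|$ is large, Lemma 3.2(a) and (4.3) give $|B_{ji}|\lesssim(a_ia_j)^{1/2}\rho^{-|m-n|}$. The Frobenius norm then gives the bound in (4.4).

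If $|m-n|$ is bounded, divide the indices into cells according to the value of $\lfloor\log_2\mu_j\rfloor$. The entries of $D$ that join equal or adjacent cells form a block tridiagonal matrix. Its norm is $\lesssim k_m$ by Lemma 3.2(a),(c). All other entries, and the subtracted terms, are $\lesssim(a_ia_j)^{1/2}$. This completes the bound for $B$. It follows that $\|\varphi_j'\|\lesssim j^2$, so termwise differentiation is permitted and (4.4) holds.

For $J$ we use exponential weights in the manner of Combes and Thomas [3], with a correction of the end-point values. Put $T_m=(T_m^+,T_m^-)$ and $\Gamma_m(y)=k_m\|E_my\|+k_m^{1/2}|T_m(y)|$. By (3.1), (4.2) and (4.4),

$$\sum_m\Gamma_m(y)^2\lesssim\|y'\|^2+\|y\|^2. \tag{4.5}$$

Let $y$ be smooth, $\omega_m=e^{\varepsilon\min\{m,M\}}$ and $\Gamma^2=\sum\omega_m^2\Gamma_m(y)^2$. Define $\tilde y$ by

$$E_m\tilde y=\omega_mE_my+(\omega_{m-1}-\omega_m)z_m.$$

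Here $z_1=0$, and for $m\ge2$, $z_m$ is the smallest element of block $m$ with end-point values $T_{m-1}(y)$. Telescoping gives $T_m(\tilde y)=\omega_mT_m(y)$. The boundary terms in (4.4) therefore cancel in the difference

$$E_m\tilde y'-\omega_mE_my'=\sum_lE_mB\,(E_l\tilde y-\omega_mE_ly).$$

This sequence and the sequence $k_m(E_m\tilde y-\omega_mE_my)$ both have $\ell^2$ norm $\lesssim\varepsilon\Gamma$. Applying (4.5) to $\tilde y$, we get

$$\Gamma^2\lesssim\sum\omega_m^2\|E_my'\|^2+\sum\omega_m^2\|E_my\|^2+\varepsilon^2\Gamma^2.$$

For small $\varepsilon$ the last term is absorbed on the left. Since $k_m\to\infty$, so are all but finitely many terms of the middle sum. Letting $M\to\infty$ yields

$$\sum e^{2\varepsilon m}k_m^2\|E_my\|^2\lesssim\sum e^{2\varepsilon m}\|E_my'\|^2+\|y\|^2.$$

The choice $y=JE_nz$ gives the bound for $J$ when $m\ge n$. The reflection $t\mapsto-t$ commutes with each $E_m$ and transforms $J$ into $J^*$, which gives the case $m<n$. The choice $y=1$ and repeated application of $J$ give the claim on polynomials. ■

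From now on $n$ is a large reference block, and

$$k=k_n,\qquad K=K_n,\qquad\Theta=K/k,\qquad\Delta_r^\pm=\sum_{m\le n}e_{m,r}^\pm.$$

We write $y=O_n(c)$ if $\|E_my\|\lesssim c\rho^{-|m-n|}$ for all $m$. We also put

$$|y|_{\theta,r}=\sum_me^{\theta(m-n)}k_m^{-r}\|E_my\|,\qquad|y|_\theta=|y|_{\theta,0}.$$

**LEMMA 4.2:** *Fix an integer $r\ge1$ and a sufficiently small $\theta>0$.*

(a) *For $y\in H^r$ we have $|y^{(r)}|_{\theta,r}\lesssim|y|_\theta\lesssim|y^{(r)}|_{\theta,r}+e^{-\theta n}\|y\|$.*

(b) *There is $p=p(\theta)$ with the following property. If $y\in H^{2d}$ and $\|E_my^{(2d)}\|\lesssim Nk^{2d}\rho^{n-m}$ for $m>n$, then $|y|_\theta\lesssim N+|S_{n+p}y|_{\theta/2}$.*

(c) *If $y=O_n(1)$, then $y$ is smooth and*

$$y^{(r)}=\sum_{l<r}(-1)^{r-1-l}\big\{y^{(l)}(1)\Delta_{r-1-l}^+-y^{(l)}(-1)\Delta_{r-1-l}^-\big\}+O_n(k^r). \tag{4.6}$$

PROOF: The boundary terms in (4.4) map block $l$ only into blocks $m<l$, with norm $\lesssim(k_mk_l)^{1/2}$. Summation of geometric series gives $|y'|_{\theta,r+1}\lesssim|y|_{\theta,r}$ for $r\ge0$, and hence the first inequality in (a). It also shows that an expansion with $|y|_\theta<\infty$ converges in every $H^r$. For the second inequality, write $y$ as $J^ry^{(r)}$ plus a polynomial of degree less than $r$. That polynomial has norm $\lesssim\|y\|+\|y^{(r)}\|$, and Lemma 4.1 applies to both parts.

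In (b), part (a) shows that $|y|_\theta$ is finite. Splitting the sum at $m=n$, we obtain

$$|y|_\theta\lesssim N+|y^{(2d)}|_{\theta/2,2d}+e^{-\theta n}\|y\|\lesssim N+|y|_{\theta/2}\le N+|S_{n+p}y|_{\theta/2}+e^{-\theta p/2}|y|_\theta.$$

For large $p$ the last term is absorbed.

In (c), the blocks $m>n$ of $y^{(r)}$ are controlled by (a). Let $\varphi$ be a unit vector in block $m\le n$, and integrate $\langle y^{(r)},\varphi\rangle$ by parts $r$ times. The boundary terms are those in (4.6). By (a), the remainder satisfies $|\langle y,\varphi^{(r)}\rangle|\lesssim k^r|\varphi^{(r)}|_{\theta,r}\lesssim k^re^{\theta(m-n)}$. ■

On the scale $1/K$ the behavior at an end point is the same for all kernels. For a polynomial $P$ put

$$h_P=\sum_{m\le n}P(K_m/K)\,e_m^+,\qquad v_P(\sigma)=K^{-1}h_P(1-\sigma/K),$$

with $v_P(\sigma)=0$ for $\sigma>2K$. Below, $J_0$ is the Bessel function.

**LEMMA 4.3:** *As $n\to\infty$:*

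(a) $e_{n,r}^\pm=\dfrac{(\pm K)^r}{r!}\big(e_n^\pm+o(k^{1/2})\big)$ *and* $\Delta_r^+=\dfrac{K^r}{r!}\big(h_{\zeta^r}+o(K^{1/2})\big)$ *in $L^2$.*

(b) *The Gram matrix of the vectors $K^{-r-1/2}\Delta_r^\pm$, $0\le r<d$, has a nonsingular limit.*

(c) *$v_P$ converges weakly in $L^2(0,\infty)$ to $V_P(\sigma)=\int_0^1P(\zeta)J_0(2\sqrt{\sigma\zeta})\,d\zeta$.*

PROOF: We have $\|e_m^+\|^2=K_m-K_{m-1}$. Riemann sums and summation by parts in (4.2) therefore give, uniformly in $0\le l\le n$,

$$T_l^+(h_P)=K\int_{K_l/K}^1P+o(K),\qquad T_l^-(h_P)=o(K). \tag{4.7}$$

We prove the first formula in (a) by induction on $r$; by symmetry it suffices to treat the upper sign. Let $y$ be a unit vector in block $n$. Then $|y(\pm1)|\lesssim k^{1/2}$ and $y'=\sum_{m<n}(y(1)e_m^+-y(-1)e_m^-)+O_n(k)$. The induction hypothesis, (4.7) and $k=o(K)$ give

$$y^{(r+1)}(1)=\sum_m\langle y',e_{m,r}^+\rangle=\frac{K^{r+1}}{(r+1)!}\,y(1)+o(k^{1/2}K^{r+1}),$$

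as required. The second formula follows by summation.

By (a) and (4.7), the limit in (b) consists of two diagonally scaled Hilbert matrices.

For (c), put $P_1(\zeta)=\int_\zeta^1P$. By (4.4) and (4.7), $h_P'=Kh_{P_1}+o(K^{3/2})$. Thus $v_P'=-v_{P_1}+o(1)$ in $L^2(0,2K)$. Also $v_P(0)\to\int_0^1P$ and $\|v_P\|^2\to\int_0^1P^2$.

Take any subsequence along which all $v_P$ have weak limits $V_P$. Then $V_P'=-V_{P_1}$ and $V_P(0)=\int_0^1P$. All derivatives of $V_P$ have $L^2$ norm at most $\|P\|_{L^2(0,1)}$, so $V_P$ equals its Taylor series. Since $V_P^{(r)}(0)=(-1)^r\int_0^1P\zeta^r/r!$, this is the series of the stated function. ■

## 5. The effect of the natural boundary conditions

By Lemma 2.1(b), the error is governed by pairings $\langle x,g^{(2d)}\rangle$ with $g\in\mathcal D$. We now find their exact size when $g=O_n(1)$. Put

$$\mathcal E_s=\begin{cases}k^{-s}+K^{-s}\Theta^{d-1/2},&s\ne d-\frac12,\\ k^{-s}\log\Theta,&s=d-\frac12.\end{cases} \tag{5.1}$$

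**LEMMA 5.1:** *If $g\in\mathcal D$ and $g=O_n(1)$, then $|\langle x,g^{(2d)}\rangle|\lesssim k^{2d}\mathcal E_s\|x\|_s$ for $0\le s\le d$.*

PROOF: By (4.6), $g^{(d)}=h+u$, where $h$ is a combination of the $\Delta_r^\pm$ with $r<d$, and $u=O_n(k^d)$. Since $g\in\mathcal D$, Lemma 4.3(a) gives

$$\langle h,\Delta_r^\pm\rangle=h^{(r)}(\pm1)=-u^{(r)}(\pm1)=O(k^{d+1/2}K^r),\qquad r<d.$$

Lemma 4.3(b) now bounds $h$ and its coefficients:

$$\|h\|\lesssim k^{d+1/2}K^{-1/2},\qquad|g^{(l)}(\pm1)|\lesssim k^{d+1/2}K^{l-d}\quad(l<d).$$

Inserting the latter bounds into (4.6), we find $\|g^{(r)}\|\lesssim k^{d+1/2}K^{r-d-1/2}$ for $d<r\le2d$. For integers $s\le d-1$ we have $|\langle x,g^{(2d)}\rangle|=|\langle x^{(s)},g^{(2d-s)}\rangle|$, and the claim follows. Interpolation extends it to all $s\in[0,d-1]$.

Now let $d-1\le s\le d$. Suppose that $y\in H_0^1$ lies in blocks $m+1,\dots,n$. Then $T_l(y)$ vanishes unless $m<l<n$, and $|T_l(y)|^2\lesssim(K-K_m)\|y\|^2$. So (4.4) gives

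$$\|y'\|\lesssim(K-K_m)\|y\|. \tag{5.2}$$

Choose $n-1=m_0>m_1>\dots>m_q=0$ such that $t_i=K-K_{m_i}\asymp2^ik$. By (4.2) there is $y_i$ in blocks $m_i+1,\dots,n$ with the same end-point values as $u$ and with $\|y_i\|\lesssim k^{d+1/2}t_i^{-1/2}$. Write

$$g^{(d)}=(u-y_0)+\sum_{i=1}^q(y_{i-1}-y_i)+(y_q+h)=\sum_{i=0}^{q+1}G_i,$$

and put $t_{q+1}=K$. Every $G_i$ lies in $H_0^1$, and

$$\|G_i\|\lesssim k^{d+1/2}t_i^{-1/2},\qquad\|G_i'\|\lesssim k^{d+1/2}t_i^{1/2}.$$

The last bound follows from (4.6) for $i=0$ and from (5.2) otherwise.

The pairing $\langle z,G_i'\rangle$ is bounded both by $\|z\|\|G_i'\|$ and by $\|z'\|\|G_i\|$. We interpolate these bounds and take $z=x^{(d-1)}$. This gives

$$|\langle x,g^{(2d)}\rangle|\lesssim k^{d+1/2}\|x\|_s\sum_it_i^{d-1/2-s}\lesssim k^{2d}\mathcal E_s\|x\|_s.\qquad■$$

**LEMMA 5.2:** *Let $Q(\zeta)=\zeta^d(1-\zeta)^{d-1}/(d-1)!$. For large $n$ there is $g\in\mathcal D$ with $g=O_n(1)$ and*

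$$g^{(2d)}=k^{2d}\Theta^{d-1/2}\big(K^{-1/2}h_Q+o(1)\big)\quad\text{in }L^2. \tag{5.3}$$

PROOF: Choose $u^\pm$ of bounded norm in block $n$ with $u^\pm(\pm1)=k^{1/2}$ and $u^\pm(\mp1)=0$. By Lemma 4.1, $g_r^\pm=K^rJ^ru^\pm=O_n(\Theta^r)$.

Let $(l)_r=l(l-1)\cdots(l-r+1)$. The normalized derivative $l!\,K^{-l}k^{-1/2}(g_r^\pm)^{(l)}$ tends to $(\pm1)^{l-r}(l)_r$ at $\pm1$ and to $0$ at $\mp1$. For $l\ge r$ this is Lemma 4.3(a). For $l<r$ it holds because the moments of $u^\pm$ are $O(\rho^{-n})$.

The matrix with entries $(l)_r$, $d\le l<2d$, $0\le r<d$, is nonsingular, since $(l)_r$ is a polynomial of degree $r$ in $l$. Hence there are convergent coefficients $c_r^+$, and coefficients $c_r^-\to0$, such that

$$g=\Theta^{-d}\Big(g_d^++\sum_{r<d}(c_r^+g_r^++c_r^-g_r^-)\Big)\in\mathcal D.$$

Clearly $g=O_n(1)$.

The normalized derivatives of $\Theta^dg$ tend to $0$ at $-1$. At $+1$ they tend to a monic polynomial of degree $d$ in $l$ that vanishes at $l=d,\dots,2d-1$. For $l<d$ its value is $(-1)^d(2d-1-l)!/(d-1-l)!$.

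Insert these values into (4.6) with $r=2d$ and use Lemma 4.3(a). The leading term is $k^{d+1/2}K^{d-1}h_P$, where

$$P(\zeta)=\sum_{l<d}\frac{(-1)^{d-1-l}\zeta^{2d-1-l}}{l!\,(d-1-l)!}=Q(\zeta).$$

The remainder $O_n(k^{2d})$ is negligible because $\Theta\to\infty$. ■

## 6. Error analysis

Let $n$ be the block that contains $k_\lambda$. By (4.1), $k_n/k_\lambda\to1$ and $K_n/K(k_\lambda)\to1$ as $\lambda\to0$. In the following estimates we may therefore read $k$ and $K$ either as in (1.4) or as in Section 4.

**THEOREM 6.1:** *Assume (1.2a-c) and (2.1). Let $0\le s\le d$, $x\in H^s$, $y=R_\lambda x$ and $N=\mathcal E_s\|x\|_s$. Then for small $\lambda$,*

$$\|x-y\|\lesssim N. \tag{6.1}$$

*Moreover, for each fixed small $\theta>0$, and with $\rho$ independent of $\theta$,*

$$\|E_m(x-y)\|\lesssim N\rho^{m-n}\quad(m<n),\qquad|y^{(2d)}|_{\theta,2d}\lesssim N. \tag{6.2}$$

PROOF: Put $\tau=\lambda k^d$. Then $\psi_j\gtrsim\tau$ for $j\le k_\lambda$ and $\psi_j\lesssim\tau$ for $j>k_\lambda$. By (1.2c) and (4.3),

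$$\|E_mv\|\lesssim\tau^{-1}\rho^{m-n}\|Av\|\quad(m<n),\qquad\|E_mA^*\eta\|\lesssim\tau\rho^{n-m}\|\eta\|\quad(m>n). \tag{6.3}$$

By (3.1) we also have $\|v\|\lesssim\tau^{-1}\|Av\|+k^{-d}(\|Lv\|+\|v\|)$. For small $\lambda$ this gives

$$\|v\|\lesssim\tau^{-1}|||v|||,\qquad v\in H^d. \tag{6.4}$$

Let $p$ be as in Lemma 4.2(b). Consider test functions $z=S_{n+p}z_1+\tau^{-1}A^*\eta_1$ with $\|z_1\|,\|\eta_1\|\le1$. By (6.4), Lemma 2.1(b) applies with $c\lesssim1/\tau$. After rescaling it gives

$$(I-R_\lambda^*)z=z-A^*\eta=k^{-2d}g^{(2d)},\qquad g\in\mathcal D,\quad|||g|||\lesssim\tau,\quad\|\eta\|\lesssim1/\tau.$$

By (6.3) and (6.4), $\|E_mg\|\lesssim\min\{1,\rho^{m-n}\}$. Also $\|E_mg^{(2d)}\|\lesssim k^{2d}\rho^{n-m}$ for $m>n$. Lemma 4.2(b) now shows that $g=O_n(1)$, and Lemma 5.1 gives $|\langle x-y,z\rangle|\lesssim N$. Therefore

$$\|S_{n+p}(x-y)\|+\tau^{-1}\|A(x-y)\|\lesssim N. \tag{6.5}$$

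With (6.3) this proves the first part of (6.2).

Estimate (6.5) holds in particular for the Tikhonov filter. So Lemma 2.1(c) and (6.3) give $\|E_my^{(2d)}\|\lesssim Nk^{2d}\rho^{n-m}$ for $m>n$. By (3.1), $|S_{n+p}x|_{\theta/2}\lesssim k^{-s}\|x\|_s$, and then $|S_{n+p}y|_{\theta/2}\lesssim N$ by (6.5).

Lemma 4.2(b) now yields $|y|_\theta\lesssim N$. By Lemma 4.2(a) this implies the second part of (6.2). It also implies $\|y-S_ny\|\lesssim N$. Since $\|x-S_nx\|\lesssim N$ by (3.1), estimate (6.1) follows from (6.5). ■

These bounds are attained for every small $\lambda$.

**THEOREM 6.2:** *Assume (1.2a-c) and (2.1), and let $\lambda$ be small.*

(a) *For $0\le s\le d$, $s\ne d-\frac12$,*

$$\sup_{\|x\|_s\le1}\|x-R_\lambda x\|\asymp k^{-s}+K^{-s}(K/k)^{d-1/2}.$$

*For $s=d-\frac12$ the supremum lies between constant multiples of $k^{-s}$ and $k^{-s}\log(K/k)$.*

(b) *Let $x=(1-t)^\alpha$, where $-\frac12<\alpha<d-1$ and $\alpha$ is not an integer. Then*

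$$\|x-R_\lambda x\|\asymp K^{-\alpha-1/2}(K/k)^{d-1/2}.$$

PROOF: Suppose that $x$ and $N$, which may depend on $\lambda$, satisfy (6.2). Fix an integer $p$, and let $g$ be the function of Lemma 5.2 for block $n+p$. We claim that for small $\lambda$,

$$k^{-2d}|\langle x,g^{(2d)}\rangle|\le C_p\|x-y\|+Ce^{-\theta p}N, \tag{6.6}$$

where $C$ and $\theta>0$ do not depend on $p$.

Choose $\theta$ with $3\theta<\log\rho$, both for the $\rho$ in (6.2) and for that in $g=O_{n+p}(1)$. Since $y,g\in\mathcal D$,

$$|\langle y,g^{(2d)}\rangle|=|\langle y^{(2d)},g\rangle|\lesssim k^{2d}e^{-\theta p}N.$$

By Lemma 4.2(a), $\|E_mg^{(2d)}\|\lesssim k_m^{2d}e^{\theta(n+p-m)}$. In $\langle x-y,g^{(2d)}\rangle$ the blocks $m<n-p$ therefore contribute $\lesssim k^{2d}\rho^{-p}e^{2\theta p}N$. The other blocks contribute at most $C_pk^{2d}\|x-y\|$. This proves (6.6).

Suppose now that the left side of (6.6), divided by $N$, has a lower limit of at least $c>0$ for every $p$, with $c$ independent of $p$. Fixing a large $p$ then gives $\|x-y\|\gtrsim N$. We use this in both parts.

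(a) The upper bounds are (6.1). Since $V_Q(0)>0$, there is $X\in C_c^\infty(0,\infty)$ with $\int XV_Q\ne0$. Put $x(t)=K^{1/2}X(K(1-t))$, so that $\|x\|_s\lesssim K^s$. Theorem 6.1 with $s=0$ gives (6.2) with $N=\Theta^{d-1/2}$.

By (5.3), (4.1) and Lemma 4.3(c), the left side of (6.6) divided by $N$ tends to $|\int XV_Q|$. Hence $\|x-R_\lambda x\|\gtrsim\Theta^{d-1/2}$. This gives the lower bound $K^{-s}\Theta^{d-1/2}$.

Next take a combination $\tilde x$ of the functions $\cos(\pi j(t+1)/2)$, $0\le j\le2k$, that is orthogonal to $\varphi_1,\dots,\varphi_{2k}$. After normalization,

$$\|\tilde x\|=1,\qquad\|\tilde x\|_s\lesssim k^s,\qquad\|A\tilde x\|\lesssim\psi_{2k+1}. \tag{6.7}$$

The number of blocks between $k$ and $2k$ tends to infinity, so $\psi_{2k+1}=o(\tau)$. By Lemma 2.1(a) and (6.4), $\|R_\lambda\tilde x\|\to0$. This gives the lower bound $k^{-s}$.

(b) Choose $s$ with $\alpha+\frac12<s<\min\{\alpha+\frac32,d-\frac12\}$. For fixed $M\ge1$ write $x=x_{\rm in}+x_{\rm out}$, where $x_{\rm in}=xe^{-K(1-t)/M}$. Scaling and a dyadic partition in $1-t$ give, for $K\ge M$,

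$$\|x_{\rm in}\|\lesssim(K/M)^{-\alpha-1/2},\qquad\|x_{\rm out}\|_s\lesssim(K/M)^{s-\alpha-1/2}.$$

Apply Theorem 6.1 to both parts with $M=1$. This gives (6.1) and (6.2) for $x$ with $N=K^{-\alpha-1/2}\Theta^{d-1/2}$.

Now consider $k^{-2d}N^{-1}\langle x,g^{(2d)}\rangle$ for large $M$. By Lemma 5.1, the contribution of $x_{\rm out}$ is $O(M^{\alpha+1/2-s})$. By (5.3) and Lemma 4.3(c), the contribution of $x_{\rm in}$ tends, as $\lambda\to0$, to

$$\int_0^\infty\sigma^\alpha e^{-\sigma/M}V_Q(\sigma)\,d\sigma=\Gamma(1+\alpha)\int_0^1Q(\zeta)\,M^{1+\alpha}\,{}_1F_1(1+\alpha;1;-M\zeta)\,d\zeta.$$

The function $z^{1+\alpha}{}_1F_1(1+\alpha;1;-z)$ is bounded on $(0,\infty)$ and tends to $1/\Gamma(-\alpha)$ at infinity [12, Ch. 13]. As $M\to\infty$, the expression above therefore tends to

$$\frac{\Gamma(1+\alpha)}{\Gamma(-\alpha)}\int_0^1Q(\zeta)\zeta^{-\alpha-1}d\zeta\ne0.$$

The lower bound now follows from (6.6). ■

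## 7. The choice of $\lambda$ and $d$

We now allow data $b^\delta$ with $\|b^\delta-Ax\|\le\delta$.

**THEOREM 7.1:** *Assume (1.2a-c) and (2.1). Let $w$ be of type $\beta\in(0,1]$, and put*

$$s_*=\frac{\beta}{1+\beta}\Big(d-\frac12\Big).$$

(a) *If $s\ge s_*$, then the choice $\lambda=\delta$ gives $A_\lambda^Ib^\delta\to x$ in $L^2$ as $\delta\to0$, for every $x\in H^s$.*

(b) *If $0\le s<s_*$, choose a non-integer $\alpha$ with $s<\alpha+\frac12<s_*$. Then $x=(1-t)^\alpha$ lies in $H^s$, and*

$$\lim_{\lambda\to0}\|R_\lambda x\|=\infty,\qquad\inf_{\lambda>0}\|x-R_\lambda x\|>0.$$

*Thus no rule for choosing $\lambda$ is convergent for this $x$, even with exact data.*

(c) *If $s_*\le s\le d$ and $s\ne d-\frac12$, then for small $\delta$,*

$$\inf_{\lambda>0}\ \sup_{\|x\|_s\le1,\ \|b^\delta-Ax\|\le\delta}\|A_\lambda^Ib^\delta-x\|\asymp k_\delta^{-s+\beta\max\{d-1/2-s,\,0\}}.$$

*The best worst-case error among all reconstruction methods is $\asymp k_\delta^{-s}$.*

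PROOF: By Theorem 3.3, $K^{-s}\Theta^{d-1/2}\asymp k^{(1+\beta)(s_*-s)}$. By Lemma 2.1(a) and (6.4), the noise contributes $\lesssim\delta/(\lambda k^d)$. For $\lambda=\delta$ this is $k^{-d}$.

(a) By Theorem 6.1, the operators $I-R_\lambda$ are uniformly bounded from $H^{s_*}$ to $L^2$ for small $\lambda$. They tend to zero on the dense subspace $H^d$, and hence on all of $H^{s_*}$.

(b) The limit follows from Theorem 6.2(b). For $\lambda\ge\lambda_0>0$, Lemma 2.1(a) keeps $R_\lambda x$ in a closed ball of $H^d$. This ball is compact in $L^2$ and does not contain $x$.

(c) The upper bound is attained with $\lambda=\delta$. For the lower bound take $\tilde x$ from (6.7) with $k=k_\delta$. By Theorem 3.3 there are $\gtrsim k^\beta$ blocks between $k$ and $2k$. Hence $\|A\tilde x\|\lesssim\delta k^d\rho^{-ck^\beta}=o(\delta)$. Fix a small $\lambda_0$ and a large $C$. There are three cases.

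- If $k_\lambda\ge Ck_\delta$, then (6.1) with $s=d$ gives $\|R_\lambda\tilde x\|\ge\frac12$. So the admissible noise $A\tilde x$ causes an error of at least $\frac12$ for the solution $0$.
- If $k_\lambda<Ck_\delta$ and $\lambda\le\lambda_0$, Theorem 6.2(a) gives the bound, since the exponent is nonpositive.
- If $\lambda>\lambda_0$, then $\|A_\lambda^I\|$ is uniformly bounded. A fixed smooth $x$ with small $\|Ax\|/\|x\|$ then has an error bounded away from zero.

No method can distinguish the solution $ck_\delta^{-s}\tilde x$ from $0$, so every method has worst-case error $\gtrsim k_\delta^{-s}$. Conversely, by (3.1) any two solutions compatible with the data and with $\|x\|_s\le1$ differ by $\lesssim\delta/\psi_{k_\delta}+k_\delta^{-s}\lesssim k_\delta^{-s}$. ■

REMARK: For all kernels of type 1 the thresholds for $d=1,2,3$ are $s_*=\frac14,\frac34,\frac54$. The error in Theorem 6.2(b) is then $\asymp k^{d-3/2-2\alpha}$. The divergence is slow in terms of $\lambda$, because $k_\lambda\lesssim\log(1/\lambda)$, but the error floor in Theorem 7.1(b) applies to every $\lambda$. By (3.1), truncation of the ordinary expansion in the $\varphi_j$ has error $\lesssim k^{-s}\|x\|_s$ and no threshold at all.

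## 8. Conclusion

For the equations (1.2a-c), Tikhonov regularization and TGSVD obey the same sharp error law, apart from a logarithmic gap in our bounds at $s=d-\frac12$. The kernel enters this law only through the number $k$ of resolved eigenfunctions and their end-point sum $K$.

For symbols of type $\beta$ the order of the derivative must therefore be chosen with care. The optimal rate survives if $d$ exceeds the smoothness of the solution by less than one half, and it is lost if the excess is more than one half. For at least exponentially decaying symbols, convergence on all of $H^s$ holds precisely when $d\le2s+\frac12$.

## REFERENCES

[1] C. Canuto & A. Quarteroni, *Approximation results for orthogonal polynomials in Sobolev spaces*, Math. Comp. 38 (1982), 67-86.

[2] D.-H. Chen, B. Hofmann & I. Yousept, *Oversmoothing Tikhonov regularization in Banach spaces*, arXiv:2008.07681.

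[3] J. M. Combes & L. Thomas, *Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators*, Comm. Math. Phys. 34 (1973), 251-270.

[4] L. Eldén, *A weighted pseudoinverse, generalized singular values, and constrained least squares problems*, BIT 22 (1982), 487-502.

[5] I. C. Gohberg & A. A. Semencul, *On the inversion of finite Toeplitz matrices and their continuous analogs*, Mat. Issled. 7 (1972), 201-223.

[6] P. C. Hansen, *Regularization, GSVD and truncated GSVD*, BIT 29 (1989), 491-504.

[7] B. Hofmann & P. Mathé, *Tikhonov regularization with oversmoothing penalty for non-linear ill-posed problems in Hilbert scales*, Inverse Problems 34 (2018), 015007.

[8] B. Hofmann & R. Plato, *Convergence results and low order rates for nonlinear Tikhonov regularization with oversmoothing penalty term*, arXiv:1911.00669.

[9] M. T. Nair, S. V. Pereverzev & U. Tautenhahn, *Regularization in Hilbert scales under general smoothing conditions*, Inverse Problems 21 (2005), 1851-1869.

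[10] F. J. Narcowich, J. D. Ward & H. Wendland, *Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions*, Constr. Approx. 24 (2006), 175-186.

[11] F. Natterer, *Error bounds for Tikhonov regularization in Hilbert scales*, Applicable Analysis 18 (1984), 29-37.

[12] F. W. J. Olver et al. (Eds.), *NIST Handbook of Mathematical Functions*, Cambridge University Press (2010).

[13] A. Osipov, V. Rokhlin & H. Xiao, *Prolate Spheroidal Wave Functions of Order Zero*, Springer (2013).
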